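# A SHORT PROOF OF THE MINIMAX LOWER BOUND FOR VARIABLE CLUSTERING IN *G*-MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable clustering divides the coordinates of a random vector in $\mathbb R^p$ into groups, on the basis of $n$ observations. Bunea, Giraud and Luo proved that, in the $G$-block correlation model, no method recovers the groups reliably when their CORD separation is below an explicit threshold of order $\sqrt{\log(p)/n}$. We prove this theorem, with its constants, from the pigeonhole principle, the Cauchy–Schwarz inequality and one univariate Gaussian integral.

The proof also shows that the minimax error probability tends to one as $p$ grows. The lower bounds for two clusters, for many small clusters and for three large clusters all follow from the same integral.

*Keywords and phrases:* variable clustering, block correlation matrix, minimax lower bound, exact recovery.

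**1. Introduction.** In model-based variable clustering, one estimates a partition of the components of $\mathbf X=(X_1,\dots,X_p)$ that is determined by the distribution of $\mathbf X$. The $G$-block correlation model of Bunea, Giraud and Luo [3] groups two components when they have the same correlation with every other component. The distance between groups is measured by a quantity called MCORD. The main theorem of [3], Theorem 2 there, gives an explicit value of MCORD below which every estimator misses the partition with probability at least $1/(2e+1)$ in the worst case.

This note proves that theorem from first principles. Section 2 fixes the notation, and the Appendix contains the proofs. There are two contributions.

*1: An elementary proof of the minimax lower bound.* Run the estimator on independent coordinates. Among the $M$ partitions made of a pair and its complement, one is returned with probability at most $1/M$. Now give that pair the correlation $\rho$, so that this partition becomes the correct answer. By Cauchy–Schwarz, the probability of returning it is then at most $\{M(1-\rho^2)^n\}^{-1/2}$. The resulting theorem is stated in Section 3. Its entire proof is Appendix A.1.

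*2: One calculation for three cluster configurations.* Three examples are analyzed in [3] to show that the rate persists when the number and sizes of the clusters change. In Section 4 we obtain all three regimes, under the same numerical conditions. Each is simulated from independent variables among which some pairs have been correlated, so no further integral is needed.

1.1. *Contrast with earlier proofs.* The shortest route through [3] consists of its Lemma 4 and Proposition 7. It uses Birgé's inequality [2] in the form given in [10], the Kullback–Leibler divergence between multivariate Gaussians, a convexity bound for $\operatorname{tr}S-\log\det S$, and an operator norm bound for an inverse correlation matrix. The example with three large clusters also requires the exact eigenvalues of a rank-two perturbation. The later proofs that we know, in the journal version [4] and in the extension to matrix data [9], keep that example and the Kullback–Leibler approach.

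Birgé's inequality takes one of the candidate distributions as its reference, which is why a candidate matrix has to be inverted. We take independent coordinates as the reference. The likelihood ratio then splits into univariate factors, and none of the tools just listed is needed.

The ingredients of our proof are not new. The matrices with one correlated pair are the case $\alpha=0$ of [3, Proposition 7], and are also studied in [5]. Disjoint correlated pairs are compared with independent coordinates in [11]. The second moment that we compute is familiar in correlation detection; see [8, Lemma 3]. Our Cauchy–Schwarz step is an elementary form of the $\chi^2$ bound for multiple testing; see [6, Example II.8], [12, Theorem 2.6] and [1, 7, 13]. What we add is the observation that these ingredients give the full theorem of [3], together with the reductions of Section 4. No result from these papers is assumed in the proofs.

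**2. The CORD metric and exact recovery in $G$-block correlation models.** Let $n\ge1$ and $p\ge3$. The restriction on $p$ is implicit in [3], since for $p=2$ there is only one possible target partition. For a $p\times p$ correlation matrix $R$, put

$$\mathrm{CORD}(a,b)=\max_{c\ne a,b}|R_{ac}-R_{bc}|.$$

The target partition $G^{block}$ places $a$ and $b$ in the same group exactly when $\mathrm{CORD}(a,b)=0$. Let $\mathrm{MCORD}(R)$ be the minimum of $\mathrm{CORD}(a,b)$ over $a,b$ in different groups, and set

$$\mathcal R(\eta)=\{R:\ \mathrm{MCORD}(R)>\eta\}.$$

We write $\mathbf P_R$ for the law of $n$ independent $\mathcal N(0,R)$ vectors $\mathbf X^1,\dots,\mathbf X^n$, and $\mathbf E_R$ for the corresponding expectation. These laws belong to the Gaussian copula model of [3], so lower bounds for them also hold in that model. For a class $\mathcal C$ of correlation matrices, the minimax error probability is

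$$\mathrm{Err}(\mathcal C)=\inf_{\widehat G}\ \sup_{R\in\mathcal C}\ \mathbf P_R\big(\widehat G\ne G^{block}\big),$$

where $\widehat G$ ranges over all estimators.

**3. The minimax lower bound via one correlated pair.** Let $M$ be the number of partitions of $\{1,\dots,p\}$ into a pair and its complement. Then $M=p(p-1)/2$, except when $p=4$. In that case complementary pairs give the same partition, and $M=3$.

**THEOREM 1.** *(i) For all $0\le\eta<\rho<1$,*

$$\mathrm{Err}(\mathcal R(\eta))\ \ge\ 1-\frac{1}{\sqrt{M(1-\rho^2)^n}}.$$

*(ii) In particular, if*

$$0\le\eta<\eta^*:=\frac{0.6\sqrt{\log(p)/n}}{1+0.6\sqrt{\log(p)/n}},$$

*then*

$$\mathrm{Err}(\mathcal R(\eta))\ \ge\ 1-M^{-1/4}\ >\ \frac15\ >\ \frac1{2e+1}\ >\ \frac17 .$$

Part (ii) is Theorem 2 of [3], with the same threshold and a larger error probability. It requires no relation between $n$ and $p$. The proof is in Appendix A.1.

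**REMARK 1.** Part (i) also improves the threshold. Fix $0<c<\sqrt2$, and take $t=c\sqrt{\log(p)/n}$ and $\rho=t/\sqrt{1+t^2}$. Then $(1-\rho^2)^{-n}=(1+t^2)^n\le p^{c^2}$. For $p\ge5$ we have $M\ge p^2/4$, and therefore

$$\mathrm{Err}(\mathcal R(\eta))\ge 1-2p^{c^2/2-1}\qquad\text{for all } 0\le\eta<\rho.$$

This bound tends to one as $p\to\infty$, uniformly in $n$.

**4. Lower bounds for few, many and large clusters.** Theorem 1 does not depend on this section. Its purpose is to show that the short proof also gives the information carried by the three examples of [3]. In cases (i) and (ii) below, we fix $0\le\alpha<\beta<1$ and put $t=(\beta-\alpha)/(1-\beta)$.

**PROPOSITION 1.** *We have $\mathrm{Err}(\mathcal C)\ge 1/(2e+1)$ in each of the following cases.*

*(i) Two clusters, of sizes $2$ and $p-2$. The class $\mathcal C$ consists of the matrices with correlation $\beta$ on one pair and $\alpha$ on all other pairs, and*

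$$nt^2\le\frac{\log(p(p-1)/2)}{2+e^{-1}}.$$

*(ii) $p/2$ clusters of size $2$. Here $p\ge4$ is even, $\mathcal C$ consists of the matrices with correlation $\beta$ on $p/2$ disjoint pairs and $\alpha$ on all other pairs, and*

$$nt^2\le\frac{\log(p(p-2)/4)}{4+2e^{-1}}.$$

*(iii) Three clusters of size $p/3$. Here $p=3m$ with $m\ge2$, $\mathcal C$ consists of the matrices in $\mathcal R(0.8\,\epsilon)$ with three clusters of size $m$, and*

$$0<\epsilon<1,\qquad n\epsilon^2\le0.8\log m.$$

In cases (i) and (ii), every matrix of $\mathcal C$ has MCORD equal to $\beta-\alpha$. The three numerical conditions are those of Propositions 7, 8 and 9 of [3]. In cases (ii) and (iii), the finite families that we test against differ from the ones used there. The proof is in Appendix A.2.

## REFERENCES

[1] Baraud, Y. (2018). About the lower bounds for the multiple testing problem. arXiv:1807.05410.

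[2] Birgé, L. (2005). A new lower bound for multiple hypothesis testing. *IEEE Trans. Inform. Theory* 51, 1611–1615.

[3] Bunea, F., Giraud, C. and Luo, X. Minimax optimal variable clustering in $G$-models via CORD. Preprint, an early version of arXiv:1508.01939.

[4] Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.* 48, 111–137.

[5] Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. arXiv:1803.01420.

[6] Guntuboyina, A. (2011). Lower bounds for the minimax risk using $f$-divergences, and applications. *IEEE Trans. Inform. Theory* 57, 2386–2399.

[7] Gushchin, A. A. (2003). On Fano's lemma and similar inequalities for the minimax risk. *Theory Probab. Math. Statist.* 67, 29–41.

[8] K, Z. and Nazer, B. (2022). Detecting correlated Gaussian databases. arXiv:2206.12011.

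[9] Lee, I., Deng, S. and Ning, Y. (2021). Optimal variable clustering for high-dimensional matrix valued data. arXiv:2112.12909.

[10] Massart, P. (2007). *Concentration Inequalities and Model Selection.* Lecture Notes in Mathematics 1896, Springer.

[11] Scarlett, J. and Cevher, V. (2016). Lower bounds on active learning for graphical model selection. arXiv:1607.02413.

[12] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[13] Venkataramanan, R. and Johnson, O. (2018). A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. *Electron. J. Stat.* 12, 1126–1149.

## APPENDIX A: PROOFS

**A.1. One correlated pair: Proof of Theorem 1.** (i) Fix an estimator $\widehat G$, and let $I$ be the identity matrix. By the pigeonhole principle, there is a partition $G$ into a pair $\{a,b\}$ and its complement such that

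$$\mathbf P_I(\widehat G=G)\le 1/M.$$

Let $R$ agree with $I$ except that $R_{ab}=R_{ba}=\rho$. For this matrix, $\mathrm{CORD}(c,d)$ equals $\rho$ if exactly one of $c,d$ lies in $\{a,b\}$, and equals $0$ otherwise. Hence $G^{block}=G$ and $R\in\mathcal R(\eta)$.

Put $U_i=(X^i_a+X^i_b)/\sqrt2$ and $V_i=(X^i_a-X^i_b)/\sqrt2$. Under both $\mathbf P_I$ and $\mathbf P_R$, these variables and the remaining coordinates are independent centered Gaussians. The only difference is that the variances of $U_i$ and $V_i$ change from $1$ to $1+\rho$ and $1-\rho$. With $\phi_v$ the $\mathcal N(0,v)$ density, the likelihood ratio is therefore

$$L=\frac{d\mathbf P_R}{d\mathbf P_I}=\prod_{i=1}^n\frac{\phi_{1+\rho}(U_i)}{\phi_1(U_i)}\,\frac{\phi_{1-\rho}(V_i)}{\phi_1(V_i)}.\tag{1}$$

For $s=\pm\rho$,

$$\int\frac{\phi_{1+s}(u)^2}{\phi_1(u)}\,du=\frac1{(1+s)\sqrt{2\pi}}\int\exp\Big(-\frac{1-s}{1+s}\cdot\frac{u^2}{2}\Big)\,du=\frac1{\sqrt{1-\rho^2}},$$

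so $\mathbf E_I[L^2]=(1-\rho^2)^{-n}$. The Cauchy–Schwarz inequality now gives

$$\mathbf P_R(\widehat G=G)^2=\big(\mathbf E_I[L\,\mathbf 1_{\{\widehat G=G\}}]\big)^2\le\mathbf E_I[L^2]\;\mathbf P_I(\widehat G=G)\le\frac1{M(1-\rho^2)^n},\tag{2}$$

which proves (i).

(ii) For $0<\rho<1$ we have $1-\rho^2\ge(1-\rho)^2$, so

$$\frac1{1-\rho^2}=1+\frac{\rho^2}{1-\rho^2}\le\exp\Big(\frac{\rho^2}{(1-\rho)^2}\Big).\tag{3}$$

Take $\rho=\eta^*$, for which $\rho/(1-\rho)=0.6\sqrt{\log(p)/n}$. Then

$$(1-\rho^2)^{-n}\le p^{0.36}\le\sqrt M,$$

because $M\ge p$ when $p\neq4$, and $4^{0.72}<\sqrt8<3$. By (i), $\mathrm{Err}(\mathcal R(\eta))\ge1-M^{-1/4}\ge1-3^{-1/4}>1/5$. □

**A.2. Other cluster configurations: Proof of Proposition 1.** We first record the same argument for several pairs. A *$k$-matching* is a set of $k$ disjoint pairs of indices. Given $0<\rho<1$ and a matching $\mu$, let $R^\mu$ be the correlation matrix with entry $\rho$ on the pairs of $\mu$ and $0$ on all other pairs.

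**LEMMA 1.** *Let $\mu_1,\dots,\mu_N$ be $k$-matchings of a finite index set. Let $\xi$ be an auxiliary random vector with a fixed law, and let $F$ be a fixed measurable map. Suppose that, whenever $\mathbf Y\sim\mathcal N(0,R^{\mu_j})$ is independent of $\xi$, the vector $\mathbf X=F(\mathbf Y,\xi)$ has law $\mathcal N(0,R_j)$ with $R_j\in\mathcal C$. If the block partitions of $R_1,\dots,R_N$ are distinct, then*

$$\mathrm{Err}(\mathcal C)\ge1-\sqrt B,\qquad\text{where}\quad B=\frac{1}{N(1-\rho^2)^{nk}}.$$

*Proof.* Apply an estimator to $n$ independent copies of $F(\mathbf Y,\xi)$. When $\mathbf Y\sim\mathcal N(0,I)$, there is a $j$ such that it returns the partition of $R_j$ with probability at most $1/N$. Now change the covariance of $\mathbf Y$ to $R^{\mu_j}$. The likelihood ratio for the $n$ copies of $(\mathbf Y,\xi)$ is a product of $k$ independent factors of the form (1), so its second moment is $(1-\rho^2)^{-nk}$. We conclude by Cauchy–Schwarz, as in (2). □

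Since $(2e/(2e+1))^2>0.713$, it suffices to obtain $B\le0.713$ in each case.

For cases (i) and (ii), take $\rho=(\beta-\alpha)/(1-\alpha)$, a single variable $\xi\sim\mathcal N(0,1)$, and

$$X_c=\sqrt{1-\alpha}\;Y_c+\sqrt\alpha\;\xi,\qquad 1\le c\le p.$$

Then $\mathbf X$ has unit variances, correlation $\beta$ on the matched pairs, and correlation $\alpha$ on all other pairs. Its clusters are the matched pairs, together with the set of unmatched indices if there are any. Moreover $\rho/(1-\rho)=t$, so (3) gives $B\le e^{knt^2}/N$.

*Case (i).* Take $k=1$, with one pair for each of the $N=M$ partitions of Section 3. If $p\ne4$, then $nt^2\le\frac12\log M$ and $B\le M^{-1/2}\le3^{-1/2}$. If $p=4$, then $B\le 6^{1/(2+e^{-1})}/3<0.711$.

*Case (ii).* Take $k=p/2$ and all $N=1\cdot3\cdots(p-1)$ perfect matchings. Multiplying each factor $j$ by $p-j$ and using $j(p-j)\ge p-1$, we get $N^2\ge(p-1)^k$. Since $p(p-2)\le(p-1)^2$, the hypothesis gives $nt^2\le\frac12\log\frac{p-1}2$. Hence $B\le2^{-k/2}\le1/2$.

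*Case (iii).* Define $\rho\in(0,1)$ by $(1-\rho^2)^{-n}=m^{5/6}$. The hypothesis and the concavity of $x\mapsto1-e^{-25x/24}$ on $[0,1]$ give

$$\rho^2\ge1-e^{-25\epsilon^2/24}\ge(1-e^{-25/24})\,\epsilon^2>0.64\,\epsilon^2 .$$

We can therefore choose $\lambda\in(\rho,1)$ with $\lambda\rho>0.8\,\epsilon$.

Let $\mathbf Y=(Y_0,\dots,Y_{m+1})$ have the single correlated pair $\{0,j\}$, where $1\le j\le m+1$. Thus $k=1$ and $N=m+1$. With independent standard Gaussian variables $\xi_c$, set

$$X_c=\begin{cases}Y_c,&1\le c\le m+1,\\ \rho Y_0+\sqrt{1-\rho^2}\;\xi_c,&m+2\le c\le2m,\\ -\lambda Y_0+\sqrt{1-\lambda^2}\;\xi_c,&2m+1\le c\le3m.\end{cases}$$

This map does not depend on $j$. The vector $\mathbf X$ is centered Gaussian with unit variances. Its off-diagonal correlations are $\theta_c\theta_d$, where $\theta$ takes the values $0$, $\rho$ and $-\lambda$ on the respective sets

$$G_1=\{1,\dots,m+1\}\setminus\{j\},\qquad G_2=\{j\}\cup\{m+2,\dots,2m\},\qquad G_3=\{2m+1,\dots,3m\}.$$

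Each set has $m$ elements, and CORD vanishes within each of them. If $c$ and $d$ lie in different sets, then $G_3$ contains an index other than $c$ and $d$, because $m\ge2$. Consequently

$$\mathrm{CORD}(c,d)\ge\lambda\,|\theta_c-\theta_d|\ge\lambda\rho>0.8\,\epsilon .$$

The correlation matrix of $\mathbf X$ thus belongs to $\mathcal C$, and its block partition is $\{G_1,G_2,G_3\}$. These partitions are distinct, since the group containing $m+2$ determines $j$.

Finally, the arithmetic–geometric mean inequality gives $m+1=5\cdot\frac m5+1\ge6\,(m/5)^{5/6}$, so

$$B=\frac{m^{5/6}}{m+1}\le\frac{5^{5/6}}6<0.64.\qquad\square$$
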